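\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\declaretheorem[name=Theorem,numberwithin=section]{theorem}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}
\declaretheorem[name=Definition,sibling=theorem]{definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\epsilon}
\newcommand{\Refine}{\mathsf{Refine}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{Kronecker Product $\ell_1$ Regression by a Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

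\begin{document}
\maketitle

\begin{abstract}
The main theorem of \citet{dssw18} states that $\ell_1$ regression with design
matrix $A_1\otimes A_2$, where each factor has $n_1$ rows and the product has
$d$ columns, can be solved within a factor $1+\eps$ in time
$n_1^{3/2}\poly(d/\eps)$. Later work derives this from the theory of Lewis
weights and active regression. We give a short, self-contained proof, which
covers any number of factors and has running time nearly linear in $n_1$. The
sampling probabilities are analyzed by two applications of the Cauchy--Schwarz
inequality. The sample is analyzed by one scalar tail bound and a union bound
over the basic solutions of the regression problem. No subspace embedding, net,
symmetrization or chaining is used.
\end{abstract}

\section{INTRODUCTION}

Least absolute deviation regression asks, for a tall matrix
$\cA\in\R^{n\times d}$ and a vector $b\in\R^n$, for a minimizer of
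$\|\cA x-b\|_1$. When the observations lie on a grid, as in surface fitting, the
design matrix is often a Kronecker product $A_1\otimes A_2$. If both factors
have $n_1$ rows, then $\cA$ and $b$ have $n_1^2$ rows. An algorithm that takes
less than quadratic time can therefore neither write down $\cA$ nor read all of
$b$.

The main theorem of \citet{dssw18} says that such an algorithm exists: for every
$b$ and $\eps\in(0,1)$, one can compute $\widehat x$ such that, with probability
at least $1/2$,
\begin{equation}\label{eq:goal}
\|\cA\widehat x-b\|_1\le(1+\eps)\min_{x\in\R^d}\|\cA x-b\|_1 .
\end{equation}
The guarantee is stated for any number of factors, and the running time for two
factors with $n_1$ rows each is $O(n_1^{3/2}\poly(d/\eps))$. Their algorithm
builds a well-conditioned basis from blockwise \textsc{TensorSketch} matrices,
and samples its rows with the help of Gaussian and Cauchy sketches.
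\citet[footnote~1]{djssw19} noted that this approach needs a subspace embedding
for $[\cA,b]$, although the algorithm samples according to $\cA$ alone. Their
repair costs an additional $\nnz(b)$ time, which can be $n_1^2$.

The bound as first stated follows from later work on active regression.
\citet{cd21} and \citet{ppp21} proved that sampling by the $\ell_1$ Lewis
weights of $\cA$ gives \eqref{eq:goal} for every $b$. \citet{mmwy22} treated all
$\ell_p$ norms, and obtained Kronecker product regression in time
$\widetilde O(\sum_k\nnz(A_k)+\poly(d/\eps))$. The shortest earlier proof of the
theorem that we know goes this way, and it has two substantial parts. The first
is that Lewis weights exist and that an iteration converges to them
\citep{lewis78,cp15}. The second is a uniform convergence theorem over $\R^d$,
which \citet{cd21} and \citet{ppp21} derive from the Ledoux--Talagrand
contraction principle and Talagrand's estimates for subspaces of $L_1$. With
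more samples one can use a net for the second part. One must then confine the
sampled minimizer to a ball, cover the ball, and pass from the net to the
remaining points. How much of this does the theorem need?

\subsection{Our Contributions}

We show that both parts can be dropped. The algorithm remains a familiar one:
compute row weights for each factor, sample rows of $\cA$ from the product
distribution, and solve the reweighted sample. Its analysis rests on two
observations.

First, we run the iteration of \citet{cp15} but never refer to its limit. All we
need are weights $w_i$ of small sum such that $|y_i|\le w_i\|y\|_1$ on the
column space. The all-ones vector satisfies this inequality. Each step preserves
it, and reduces a sum of $T$ to at most $\sqrt{dT}$. Each of these two claims is
one application of Cauchy--Schwarz.

Second, the sampled problem has a minimizer that interpolates at most $d$
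equations of $\cA x=b$ and is determined by them. Rescaling an equation does not
change its solutions. So this minimizer belongs to a list of at most $(n+1)^d$
points that is \emph{fixed before the sample is drawn}. We show that any one
point violating \eqref{eq:goal}, however far from the optimum, is exponentially
unlikely to beat the optimum on the sample. A union bound over the list finishes
the proof, and nothing has to be extended to the rest of $\R^d$.

The outcome is Theorem~\ref{thm:main}. It gives the full guarantee of
\citet{dssw18}, with Algorithm~\ref{alg:main} in place of their algorithm, with
no $\nnz(b)$ term, and with $n_1\log\log n_1$ in place of $n_1^{3/2}$. Our
contribution is the proof; sharper bounds are known. At constant success
probability we use $O(d^2\eps^{-2}\log n)$ samples, where
$O(d\eps^{-2}\log d)$ suffice \citep{ppp21}, and we make no use of sparsity.

Several ingredients come from earlier work. Sampling each factor separately for
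$\ell_p$ regression appears in \citet{djssw19}. Subtracting the loss of the
optimum row by row, so that outliers in $b$ cancel, is the key idea of
\citet{cd21} and \citet{ppp21}. The interpolation property of $\ell_1$ fits is
classical; see \citet{bs83}. \citet{c05} already proved concentration for
$\ell_1$ regression by a counting argument based on the linear structure of the
problem (see also the discussion in \citealp{ddhkm09}), for an algorithm that
reads all of $b$. What we add is the combination of counting with the
cancellation of outliers, and the direct analysis of the weight iteration.

\subsection{Notation}

Throughout, $\cA=A_1\otimes\cdots\otimes A_q$ with $A_k\in\R^{n_k\times d_k}$,
$n=\prod_kn_k$ and $d=\prod_kd_k$. We identify $[n]=\{1,\dots,n\}$ with
$[n_1]\times\cdots\times[n_q]$ and write $a_i^\top$ for row $i$ of $\cA$. Let
$f(x)=\|\cA x-b\|_1$, fix a minimizer $x^*$, and put $\OPT=f(x^*)$.

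We make no assumption on ranks. We do assume that no factor has a zero row.
Deleting such rows subtracts a nonnegative constant from $f$, so
\eqref{eq:goal} for the smaller problem implies it for the original one. (If a
whole factor is zero, every $x$ is optimal.)

Running times count arithmetic operations, square roots, uniform random draws
and queries to entries of $b$. As is customary, we charge $\poly(m)$ for a
linear program with $O(m)$ variables and constraints.
Appendix~\ref{app:solver} shows how to do without this convention.

We need two definitions. The term \emph{sensitivity} is from \citet{ls10}.

\begin{definition}[Sensitivity Bound]\label{def:sens}
A vector $w\in\R^r$ with positive entries is a sensitivity bound for
$M\in\R^{r\times s}$ if $|y_i|\le w_i\|y\|_1$ for all $y\in\range(M)$ and all
$i\in[r]$.
\end{definition}

\begin{definition}[Basic Solution]\label{def:basic}
Let $I\subseteq[n]$ index linearly independent rows of $\cA$. The basic solution
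$x_I$ is the vector of least Euclidean norm satisfying $a_i^\top x=b_i$ for all
$i\in I$.
\end{definition}

Since $|I|\le d$, there are at most $(n+1)^d$ basic solutions. They depend only
on $\cA$ and $b$.

\section{BACKGROUND: THE LEWIS WEIGHT ITERATION}

Let $M\in\R^{r\times s}$ have no zero row, let $w\in\R^r$ be positive, and put
$W=\diag(w)$. Take a matrix $Q$ whose columns are an orthonormal basis of
$\range(W^{-1/2}M)$. With $Q_{i,*}$ denoting its $i$th row, define
\[
\Refine(M,w)_i=\sqrt{w_i}\,\|Q_{i,*}\|_2,\qquad i\in[r].
\]
These numbers are positive, because a zero row of $Q$ would give a zero row of
$M$. Gram--Schmidt computes them in time $O(rs^2)$.

This map is the case $p=1$ of the iteration of \citet{cp15}. Repeated $\ell_2$
computations were used for $\ell_p$ sampling before that by \citet{lmp13}. The
fixed point of the map is the vector of $\ell_1$ Lewis weights, which is known
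to be a sensitivity bound (see, e.g., \citealp{cd21}). We will use only the
formula above.

\section{TENSOR PRODUCT \texorpdfstring{$\ell_1$}{L1} REGRESSION}

We begin with the sampling probabilities. The all-ones vector is a sensitivity
bound for every matrix, and the first lemma lets us improve it. All proofs for
this section are in Appendix~\ref{app:proofs}.

\begin{restatable}[Refinement]{lemma}{LemRefine}\label{lem:refine}
Let $M\in\R^{r\times s}$ have no zero row. If $w$ is a sensitivity bound for
$M$, then so is $w'=\Refine(M,w)$, and $\|w'\|_1\le\sqrt{s\|w\|_1}$.
\end{restatable}

The matrix $\cA$ is too large to refine directly, but it is enough to work on
its factors.

\begin{restatable}[Products]{lemma}{LemProduct}\label{lem:product}
If $u$ and $v$ are sensitivity bounds for $M$ and $N$, then $u\otimes v$ is a
sensitivity bound for $M\otimes N$.
\end{restatable}

Now let $w$ be any sensitivity bound for $\cA$, and put $T=\|w\|_1$. Draw
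$i_1,\dots,i_m\in[n]$ independently, each equal to $i$ with probability $w_i/T$.
The sampled objective is
\begin{equation}\label{eq:g}
g(x)=\sum_{j=1}^m\frac{|a_{i_j}^\top x-b_{i_j}|}{w_{i_j}} .
\end{equation}
Whatever the sample is, $g$ has a minimizer among the basic solutions. This is
the classical interpolation property, which we state in algorithmic form.

\begin{restatable}[Moving to a basic solution]{lemma}{LemBasic}\label{lem:basic}
Given the sampled equations and any $x\in\R^d$, one can find in time
$\poly(m,d)$ a basic solution $x_I$ with $g(x_I)\le g(x)$.
\end{restatable}

It therefore suffices to rule out bad points one at a time. The value $g(x)$
need not concentrate, since $w$ does not depend on $b$. The difference
$g(x)-g(x^*)$ does.

\begin{restatable}[One bad point]{lemma}{LemTail}\label{lem:tail}
Let $\eps\in(0,1)$ and fix $x\in\R^d$ with $f(x)>(1+\eps)\OPT$. Then
\[
\Pr\big[g(x)\le g(x^*)+\OPT\big]\le2\exp\Big(-\frac{\eps^2m}{36\,T}\Big).
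\]
\end{restatable}

The additive $\OPT$ in this event matters only in Appendix~\ref{app:solver},
where it leaves room for an inexact solver. Algorithm~\ref{alg:main} puts the
steps together.

\begin{algorithm}[ht]
\caption{Kronecker product $\ell_1$ regression}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{KronL1}{$A_1,\dots,A_q,b,\eps,\delta$}
\State $t\gets\lceil\log_2\log_2(2n)\rceil$,\quad
       $m\gets\lceil72\,d\,\eps^{-2}\ln(2(n+1)^d/\delta)\rceil$
\For{$k\in[q]$}
  \State $w^{(k)}\gets(1,\dots,1)\in\R^{n_k}$
  \State Repeat $t$ times: $w^{(k)}\gets\Refine(A_k,w^{(k)})$
\EndFor
\State Draw $i_1,\dots,i_m$ independently, in proportion to
       $w=w^{(1)}\otimes\cdots\otimes w^{(q)}$
\State $x\gets$ a minimizer of $g$ in Eq.~\eqref{eq:g}\label{line:solve}
\State \Return the basic solution $\widehat x$ obtained from $x$ by
       Lemma~\ref{lem:basic}
\EndProcedure
\end{algorithmic}
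\end{algorithm}

\begin{restatable}[Main result]{theorem}{ThmMain}\label{thm:main}
Let $\eps,\delta\in(0,1)$, $\cA=A_1\otimes\cdots\otimes A_q\in\R^{n\times d}$
and $b\in\R^n$. With probability at least $1-\delta$, the output of
Algorithm~\ref{alg:main} satisfies
\[
\|\cA\widehat x-b\|_1\le(1+\eps)\min_{x\in\R^d}\|\cA x-b\|_1 .
\]
The algorithm reads at most $m=O(d\eps^{-2}(d\log n+\log(1/\delta)))$ entries of
$b$ and runs in time $O(\sum_kn_kd_k^2\log\log n)+\poly(m,q)$. In particular,
for $q=2$, $n_1=n_2$ and $\delta=1/2$, the time is
$O(n_1\log\log n_1\cdot\poly(d_1d_2/\eps))$, and hence
$O(n_1^{3/2}\poly(d_1d_2/\eps))$.
\end{restatable}

Lemmas~\ref{lem:basic} and~\ref{lem:tail} hold for every sensitivity bound, so
they also cover the distribution that \citet{dssw18} set out to sample from.
Let $U$ be an $(\alpha,\beta,1)$-well-conditioned basis of $\range(\cA)$, that
is, $\sum_i\|U_{i,*}\|_1\le\alpha$ and $\|z\|_\infty\le\beta\|Uz\|_1$ for all
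$z$. Then $|(Uz)_i|\le\beta\|U_{i,*}\|_1\|Uz\|_1$, so $w_i=\beta\|U_{i,*}\|_1$
is a sensitivity bound with $T\le\alpha\beta$. That such weights suffice without
looking at $b$ was remarked by \citet{cd21}.

\section{CONCLUSION}

Sublinear time Kronecker product $\ell_1$ regression follows from three
elementary facts: (1) sensitivity bounds improve under orthogonalization and
multiply across factors, (2) the sampled problem is minimized on a finite set
that does not depend on the sample, and (3) each bad point of that set is
rejected with high probability. The second fact uses piecewise linearity, so the
argument is specific to the $\ell_1$ norm, which is the case the theorem of
\citet{dssw18} concerns. For other $\ell_p$ norms see \citet{mmwy22}.

\appendix

\section{Missing Proofs}\label{app:proofs}

\subsection{Proofs for the Sampling Weights}

\LemRefine*
\begin{proof}[Proof of Lemma~\ref{lem:refine}]
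Let $y\in\range(M)$ and write $W^{-1/2}y=Qz$. The columns of $Q$ are orthonormal
and $|y_j|/w_j\le\|y\|_1$, so
\[
\|z\|_2^2=\sum_j\frac{y_j^2}{w_j}\le\|y\|_1^2 .
\]
By Cauchy--Schwarz,
$|y_i|=\sqrt{w_i}\,|Q_{i,*}z|\le w_i'\|z\|_2\le w_i'\|y\|_1$. By
Cauchy--Schwarz again, and because $Q$ has at most $s$ columns,
\[
\|w'\|_1=\sum_i\sqrt{w_i}\,\|Q_{i,*}\|_2\le\sqrt{\|w\|_1}\,\|Q\|_F
\le\sqrt{s\|w\|_1}.\qedhere
\]
\end{proof}

\LemProduct*
\begin{proof}[Proof of Lemma~\ref{lem:product}]
A vector in $\range(M\otimes N)$, arranged as a matrix, has the form
$Y=MXN^\top$. The columns of $Y$ lie in $\range(M)$ and its rows lie in
$\range(N)$. Hence
\[
|Y_{ij}|\le u_i\sum_k|Y_{kj}|\le u_iv_j\sum_{k,l}|Y_{kl}| .\qedhere
\]
\end{proof}

\subsection{Proofs for the Sampled Problem}

\LemBasic*
\begin{proof}[Proof of Lemma~\ref{lem:basic}]
We maintain a set $I$ of sampled indices, initially empty, whose rows are
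linearly independent and whose equations $x$ satisfies. Suppose some sampled row
lies outside the span of the rows in $I$. Choose $v$ orthogonal to this span but
not to that row. Then
\[
g(x+\tau v)=\mathrm{const}+\sum_{j:\ a_{i_j}^\top v\ne0}c_j\,|\tau-\tau_j| ,
\]
where the sum is nonempty, $c_j>0$, and $x+\tau_jv$ satisfies equation $i_j$.
Such a function of $\tau$ is minimized at one of its breakpoints $\tau_j$.
Replace $x$ by $x+\tau_jv$ and add $i_j$ to $I$. This does not increase $g$. The
earlier equations still hold, and the rows stay independent, because $v$ is
orthogonal to the earlier rows but not to the new one.

After at most $d$ moves, each taking time $\poly(m,d)$, the rows in $I$ span all
sampled rows. Then $x-x_I$ is orthogonal to every sampled row, so $g(x_I)=g(x)$.
\end{proof}

\LemTail*
\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Put $\lambda=\eps/6$, $\rho=f(x)+\OPT>0$, $y=\cA(x-x^*)$, and
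\[
z_i=\frac{|a_i^\top x-b_i|-|a_i^\top x^*-b_i|}{\rho\,w_i},\qquad i\in[n].
\]
The triangle inequality gives $\|y\|_1\le\rho$ and $|z_i|\le|y_i|/(\rho w_i)$.
As $w$ is a sensitivity bound, $|z_i|\le1$. When $i$ is drawn with probability
$w_i/T$, we therefore have
\[
\E z_i^2\le\E|z_i|\le\frac1T,
\qquad
\E z_i=\frac1T\cdot\frac{f(x)-\OPT}{f(x)+\OPT}
\ge\frac1T\cdot\frac{\eps}{2+\eps}\ge\frac{2\lambda}{T}.
\]
Since $e^u\le1+u+u^2$ for $|u|\le1$, it follows that
$\E e^{-\lambda z_i}\le1-2\lambda^2/T+\lambda^2/T\le e^{-\lambda^2/T}$. The
event in the lemma implies $\sum_jz_{i_j}=(g(x)-g(x^*))/\rho\le1$. By Markov's
inequality and independence, its probability is at most
\[
e^{\lambda}\,\E e^{-\lambda\sum_jz_{i_j}}\le2e^{-\lambda^2m/T}.\qedhere
\]
\end{proof}

\subsection{Proof of the Main Result}

\ThmMain*
\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:refine}, $w^{(k)}$ is at all times a sensitivity bound for
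$A_k$. The ratio $\|w^{(k)}\|_1/d_k$ is initially at most $n_k$, and each step
replaces it by at most its square root. By Lemma~\ref{lem:product}, $w$ is a
sensitivity bound for $\cA$, and
\[
T=\prod_k\|w^{(k)}\|_1\le\prod_kd_k\,n_k^{2^{-t}}=d\,n^{2^{-t}}\le2d .
\]
Apply Lemma~\ref{lem:tail} to each basic solution with $f(x_I)>(1+\eps)\OPT$.
Except with probability at most $(n+1)^d\cdot2e^{-\eps^2m/(72d)}\le\delta$,
every basic solution satisfies
\begin{equation}\label{eq:good}
g(x_I)\le g(x^*)+\OPT\quad\Longrightarrow\quad f(x_I)\le(1+\eps)\OPT .
\end{equation}
By Lemma~\ref{lem:basic}, the output $\widehat x$ is a basic solution with
$g(\widehat x)\le g(x^*)$. So \eqref{eq:good} gives the approximation guarantee.

The calls to $\Refine$ take time $O(t\sum_kn_kd_k^2)$. The vector $w$ is never
formed. To draw an index, we draw its $q$ coordinates independently, the $k$th
by binary search in the prefix sums of $w^{(k)}$. Drawing the index, forming its
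row and weight, and reading its entry of $b$ take time $O(qd+\log n)$.
Minimizing $g$ is a linear program with $m+d$ variables and $2m$ constraints.
Since $m\ge d$ and $m\ge\ln n$, the sampling, the linear program and
Lemma~\ref{lem:basic} take time $\poly(m,q)$ in all. In the special case,
$\poly(m,q)=\poly(d_1d_2\log n_1/\eps)$, and every fixed power of $\log n_1$ is
$O(n_1)$.
\end{proof}

\section{Solving the Sample Without Linear Programming}\label{app:solver}

Charging $\poly(m)$ for a linear program hides a dependence on the bit length of
the input. For a bound on the number of arithmetic operations alone,
Line~\ref{line:solve} can be replaced by the textbook subgradient method (see
\citealp{nesterov04}).

\begin{lemma}[Inexact solver]\label{lem:solver}
Using $\poly(m,d,1/\delta)$ operations, one can compute a point $x$ that
satisfies $g(x)\le g(x^*)+\OPT$ with probability at least $1-\delta$ over the
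sample.
\end{lemma}

\begin{proof}
Write $g(x)=\|Bx-c\|_1$ with $B\in\R^{m\times d}$, and let $P$ be the orthogonal
projection onto $\range(B)$. Let $\mu=\min g=\|y^*-c\|_1$, where
$y^*\in\range(B)$. Put $y_0=Pc$ and $R=\|y_0-c\|_1$. If $R=0$, then $y_0$ gives
an exact minimizer, so assume $R>0$. We have
\[
\|y_0-y^*\|_2=\|P(c-y^*)\|_2\le\mu\le R,
\qquad
R\le\sqrt m\,\|y_0-c\|_2\le\sqrt m\,\|y^*-c\|_2\le\sqrt m\,\mu .
\]
Let $K=\lceil m^4/\delta^2\rceil$ and $h=R/\sqrt{mK}$, and iterate
$y_{k+1}=y_k-hP\sign(y_k-c)$. All iterates lie in $\range(B)$, and
$\langle\sign(y_k-c),\,y_k-y^*\rangle\ge\|y_k-c\|_1-\mu$. Expanding the square
gives
\[
\|y_{k+1}-y^*\|_2^2\le\|y_k-y^*\|_2^2-2h\big(\|y_k-c\|_1-\mu\big)+h^2m .
\]
Summing over $0\le k<K$, we get
\[
\min_{k<K}\|y_k-c\|_1-\mu\le\frac{R^2}{2hK}+\frac{hm}{2}
=R\sqrt{\frac mK}\le\frac{\delta\mu}{m}.
\]
Return a solution $x$ of $Bx=y_k$ for the best $k$.

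Summing Definition~\ref{def:sens} over $i$ for a nonzero $y$ shows $T\ge1$.
Hence $\E g(x^*)=m\OPT/T\le m\OPT$. By Markov's inequality,
$\mu\le g(x^*)\le m\OPT/\delta$ with probability at least $1-\delta$. In that
event $g(x)\le\mu+\delta\mu/m\le g(x^*)+\OPT$.
\end{proof}

Lemma~\ref{lem:basic} turns this $x$ into a basic solution to which
\eqref{eq:good} applies. The modified algorithm thus fails with probability at
most $2\delta$. Taking $\delta=1/4$ gives success probability at least $1/2$
within the time bounds of Theorem~\ref{thm:main}.

\end{document}
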